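# Bridge functions for three-level ordinal variables in the latent mixed Gaussian copula model: a short proof and two corrections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many analyses of mixed data estimate a latent Gaussian correlation by inverting the bridge function that links it to Kendall's τ. Liu et al. (2022) stated the bridge functions between a three-level ordinal variable and a continuous, binary, truncated, or three-level ordinal variable, together with their strict monotonicity. We derive all four from one identity, assuming finite cutoffs and nonnegative truncation points. We then prove strict monotonicity, without using the formulas or taking a derivative, for any two nonconstant nondecreasing transformations of a bivariate normal vector. The continuous and binary formulas are obtained exactly as published. The truncated and ordinal formulas are false as printed, and we prove corrected versions.

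**KEYWORDS**
bridge function, Kendall's τ, latent Gaussian copula model, ordinal data

## 1 | INTRODUCTION

Biomedical data often combine measurements of several types, such as expression levels, mutation indicators, zero-inflated abundances, and genotypes. A latent Gaussian copula model regards each measurement as a monotone function of a normal variable. The population Kendall's τ of two measurements is then a function of their latent correlation, called the bridge function. To estimate the correlation, one needs a formula for this function and a guarantee that it can be inverted.

Several works have supplied such results. Fan et al. (2017) treated binary and continuous variables, and Yoon et al. (2020) added truncated variables. Quan et al. (2018) paired three-level ordinal variables with continuous, binary, and three-level ordinal variables. Huang et al. (2021) and Liu et al. (2022) independently considered the ordinal–truncated pair. Theorem 2 and Proposition 2 of Liu et al. (2022) collect the four ordinal formulas and assert their strict monotonicity. Dey and Zipunnikov (2022) allowed any number of levels. However, these works proceed by pairs of types, so a new pair calls for a new derivation and a new proof of invertibility.

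A separate literature studies Kendall's τ under the concordance order. Tchen (1980) established its monotonicity in that order, and Mesfioui and Tajar (2005) and Nešlehová (2007) treated variables with ties. Combined with the inequality of Slepian (1962), such results give weak monotonicity in the latent correlation. Inversion requires strict monotonicity.

We give a proof of Theorem 2 and Proposition 2 of Liu et al. (2022), with two formulas corrected, that treats the four pairs together. First, for each type, the sign of a difference between two observations is the indicator of one Gaussian orthant event minus that of its mirror image. This yields a single four-term identity, and each formula follows by substitution. Second, we raise the correlations of the two observations one at a time. Strict monotonicity then follows because two lines with different slopes cross once. Neither proof relies on an earlier result about bridge functions.

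The ingredients have precedents. The sign identity for three-level variables underlies Equation (5) of Quan et al. (2018), and exchanging the two observations is a standard device, used for example by Fan et al. (2017). Changing one observation at a time is the classical concordance argument (Tchen, 1980; Nelsen, 2006, Section 5.1). Our Lemma 1 is a strict bivariate form of Slepian's inequality, proved by a single-crossing argument in the manner of Karlin and Novikoff (1963). Our contribution is the unified proof and the two corrections. The bridge functions themselves are known.

Section 2 states the results, Section 3 gives counterexamples to the two printed formulas, and Section 4 discusses extensions. Complete proofs are in Appendices A and B at the end of the paper.

## 2 | METHODOLOGY

Fix two observed variables $X_j$ and $X_k$ with latent versions $Y_j$ and $Y_k$. The model assumes that, for strictly increasing $f_j$ and $f_k$, the vector $(U,V)=(f_j(Y_j),f_k(Y_k))$ is standard bivariate normal with correlation $r\in(-1,1)$. A continuous variable equals its latent version. A binary or ordinal variable counts the cutoffs that its latent version exceeds. A truncated variable has the form $I(Y_k>D_k)Y_k$.

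We take $D_k\ge 0$, so that zero is the smallest value of a truncated variable. Yoon et al. (2020) assume a positive truncation point, and a condition of this kind is needed for $X_k$ to be monotone in $Y_k$. All cutoffs are finite on the normal scale.

Let primes denote an independent copy. The bridge function is

$$F(r)=\mathbb E\{\operatorname{sign}(X_j'-X_j)\operatorname{sign}(X_k'-X_k)\}. \tag{1}$$

Only the ordering of the values enters (1). We may therefore take $X_j=g_j(U)$ and $X_k=g_k(V)$, where $g_k(v)$ is

$$v,\qquad I(v>c),\qquad \max(v,c),\qquad\text{or}\qquad I(v>c)+I(v>d)\ \text{ with } c<d, \tag{2}$$

for a continuous, binary, truncated, or three-level ordinal variable, respectively, and likewise for $g_j$.

### 2.1 | Bridge functions for a three-level ordinal variable

Let $X_j=I(U>a)+I(U>b)$ with $a<b$. In the notation of Liu et al. (2022), $r=R_{jk}$ and $(a,b)=(\Delta_{j1},\Delta_{j2})$. Also $c=\Delta_k$ for binary or truncated $X_k$, and $(c,d)=(\Delta_{k1},\Delta_{k2})$ for ordinal $X_k$.

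Write $\Phi$ for the standard normal distribution function and $\Phi_m(\cdot\,;\boldsymbol R)$ for the centered $m$-variate one with correlation matrix $\boldsymbol R$. Put $H(x,y)=\Phi_2(x,y;r)$ and $W=(V-V')/\sqrt2$. The vector $(W,U,U',V')$ has correlation matrix

$$\boldsymbol R_{4d}=\begin{pmatrix}1& r/\sqrt2&-r/\sqrt2&-1/\sqrt2\\ r/\sqrt2&1&0&0\\ -r/\sqrt2&0&1&r\\ -1/\sqrt2&0&r&1\end{pmatrix}.$$

Let $\boldsymbol R_{3d}$, $\boldsymbol R_{3e}$, and $\boldsymbol R_{3f}$ be the correlation matrices of $(U',U,W)$, $(W,U,V')$, and $(W,U',V')$, which can be read from $\boldsymbol R_{4d}$. These four matrices coincide with those of the same names in Liu et al. (2022).

**Theorem 1.** *Under the assumptions above, let $X_j$ be three-level ordinal.*

*(a) If $X_k$ is continuous, then $F=F_0$, where*

$$F_0(r)=2\Phi_2(b,0;r/\sqrt2)-2\Phi_2(b,0;-r/\sqrt2)-2\Phi_3(a,b,0;\boldsymbol R_{3d})+2\Phi_3(b,a,0;\boldsymbol R_{3d}).$$

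*(b) If $X_k$ is binary, then*

$$F(r)=2H(b,c)-2\Phi(b)\Phi(c)-2\Phi(a)H(b,c)+2\Phi(b)H(a,c).$$

*(c) If $X_k$ is truncated, then*

$$\begin{aligned}F(r)=F_0(r)&-2\Phi_3(0,b,c;\boldsymbol R_{3e})+2\Phi_3(0,b,c;\boldsymbol R_{3f})\\&-2\Phi_4(0,a,b,c;\boldsymbol R_{4d})+2\Phi_4(0,b,a,c;\boldsymbol R_{4d}).\end{aligned}$$

*(d) If $X_k$ is three-level ordinal, then*

$$F(r)=2H(b,d)\{1-\Phi(a)-\Phi(c)+H(a,c)\}-2\{\Phi(b)-H(b,c)\}\{\Phi(d)-H(a,d)\}.$$

Parts (a) and (b) are Theorem 2(a) and (b) of Liu et al. (2022). Parts (c) and (d) replace their Theorem 2(c) and (d). Part (d) agrees with Equation (7) of Quan et al. (2018). Other expressions for the function in (c) were given by Huang et al. (2021) and Dey and Zipunnikov (2022).

### 2.2 | Monotonicity of the bridge functions

Invertibility does not depend on the types of the variables.

**Proposition 1.** *Let $X_j=g_j(U)$ and $X_k=g_k(V)$, where $g_j,g_k:\mathbb R\to\mathbb R$ are nondecreasing and nonconstant. Then the function $F$ in (1) is strictly increasing on $(-1,1)$.*

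Every function in (2) satisfies these conditions. Hence the four bridge functions in Theorem 1 are strictly increasing for all finite cutoffs. This is Proposition 2 of Liu et al. (2022), with the corrected expressions in (c) and (d).

## 3 | COMPARISON WITH THE PUBLISHED FORMULAS

We now show that parts (c) and (d) of the published theorem cannot be proved as printed. We have not seen the Supporting Information of Liu et al. (2022), so these remarks concern the printed statement only, and not the derivations or code supplied there.

**The truncated case.** The published expression has seventeen terms. Thirteen contain $c$ as the argument of a distribution function and vanish as $c\to-\infty$. The remaining four are

$$2\{-\Phi(b)-\Phi(a)\Phi(b)+\Phi_2(0,b;-r/\sqrt2)+2\Phi_3(b,a,0;\boldsymbol R_{3d})\}.$$

At $r=0$, this equals

$$2\{-\Phi(b)-\Phi(a)\Phi(b)+\Phi(b)/2+\Phi(a)\Phi(b)\}=-\Phi(b)<0.$$

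However, $F(0)=0$ by independence. The published expression therefore fails at $r=0$ for all sufficiently negative $c$.

**The ordinal case.** The published expression is

$$2H(b,d)-2\Phi(b)\Phi(d)-4H(b,d)\Phi(a)+4H(a,d)\Phi(b)+2H(b,d)H(a,c)-2H(b,c)H(a,d).$$

Choose $(\Phi(a),\Phi(b),\Phi(c),\Phi(d))=(1/5,2/5,3/5,4/5)$ and let $r\uparrow1$. Then $H(x,y)\to\min\{\Phi(x),\Phi(y)\}$, and the expression tends to $4/25$.

In the same limit, $(X_j,X_k)$ is uniform on the five points $(0,0)$, $(1,0)$, $(2,0)$, $(2,1)$, $(2,2)$. Of the 25 ordered pairs of points, eight are concordant and none is discordant. Thus $F(r)\to8/25$, in agreement with Theorem 1(d). The published expression fails for all $r$ sufficiently close to 1.

## 4 | DISCUSSION

The restriction to three levels is not needed for either argument. Proposition 1 already covers any number of levels, as well as count and censored variables that are nonconstant nondecreasing functions of the latent variable.

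For the formulas, let $X_j$ have cutoffs $a_1<\dots<a_{L-1}$, and put $a_L=\infty$. Then

$$\operatorname{sign}(X_j'-X_j)=\sum_{l=1}^{L-1}\{I(U\le a_l,\,U'\le a_{l+1})-I(U\le a_{l+1},\,U'\le a_l)\},$$

because the $l$th summand equals $I(X_j<l=X_j')-I(X_j'<l=X_j)$. Inserting this in (4) of Appendix A, with the function $Q$ defined there, gives

$$F(r)=2\sum_{l=1}^{L-1}\{Q(a_l,a_{l+1})-Q(a_{l+1},a_l)\}.$$

If $X_k$ is ordinal with cutoffs $c_1<\dots<c_{M-1}$ and $c_M=\infty$, take $G=\{X_k<X_k'\}$ in Appendix A. Splitting $G$ according to the value of $X_k'$ gives

$$Q(x,y)=\sum_{m=1}^{M-1}H(x,c_m)\{H(y,c_{m+1})-H(y,c_m)\}.$$

This gives a short derivation for the general ordinal cases first solved by Quan et al. (2018) and Dey and Zipunnikov (2022).

Proposition 1 is qualitative. Convergence rates such as those of Fan et al. (2017) and Yoon et al. (2020) also use a Lipschitz bound for $F^{-1}$, which we do not address.

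## SUPPORTING INFORMATION

### Appendix A | Proof of Theorem 1

For an event $G$, let $G^*$ be the event obtained by exchanging $(U,V)$ with $(U',V')$. Choose $G$ from Table 1, and put

$$Q(x,y)=\mathbb P(U\le x,\ U'\le y,\ G).$$

**TABLE 1** The event $G$ and the function $Q$ for each type of $X_k$

| Type | $G$ | Ties contained in $G$ | $Q(x,y)$ |
|---|---|---|---|
| Continuous | $W\le0$ | $V=V'$ | $\Phi_3(y,x,0;\boldsymbol R_{3d})$ |
| Binary | $V\le c$ | $X_k=X_k'=0$ | $H(x,c)\Phi(y)$ |
| Truncated | $W\le 0,\ V'>c$ | $V=V'>c$ | $\Phi_3(y,x,0;\boldsymbol R_{3d})-\Phi_4(0,x,y,c;\boldsymbol R_{4d})$ |
| Ordinal | $V\le d,\ V'>c$ | $X_k=X_k'=1$ | $H(x,d)\{\Phi(y)-H(y,c)\}$ |

The last column follows from the definitions of the matrices in the first and third rows. In the other two rows, it follows from the independence of the two copies.

In every row, $G$ is the union of $\{X_k<X_k'\}$ and the listed set of ties. The exchange leaves that set unchanged, so it cancels in the difference of indicators:

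$$\operatorname{sign}(X_k'-X_k)=I(G)-I(G^*). \tag{3}$$

The exchange preserves the joint distribution and reverses $\operatorname{sign}(X_j'-X_j)$. The two terms of (3) therefore contribute equally to (1), and

$$F(r)=2\,\mathbb E\{\operatorname{sign}(X_j'-X_j)\,I(G)\}. \tag{4}$$

Now apply the ordinal case of (3) to $X_j$:

$$\operatorname{sign}(X_j'-X_j)=I(U\le b,\,U'>a)-I(U>a,\,U'\le b).$$

Substitution in (4) gives

$$\boxed{F(r)=2\{Q(b,\infty)-Q(b,a)-Q(\infty,b)+Q(a,b)\}.} \tag{5}$$

An infinite argument simply removes the corresponding coordinate from a distribution function. Inserting the first three rows of Table 1 in (5) gives (a), (b), and (c) term by term. The last row gives

$$\begin{aligned}F(r)/2={}&H(b,d)\{1-\Phi(c)\}-H(b,d)\{\Phi(a)-H(a,c)\}\\&-\Phi(d)\{\Phi(b)-H(b,c)\}+H(a,d)\{\Phi(b)-H(b,c)\},\end{aligned}$$

which is (d) after factoring each line. ∎

### Appendix B | Proof of Proposition 1

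Write $\mathbb E_r$ and $\mathbb P_r$ for expectation and probability when $(U,V)$ has correlation $r$.

**Lemma 1.** *If $t\in\mathbb R$ and $\psi:\mathbb R\to\mathbb R$ is bounded, nondecreasing, and nonconstant, then $\mathbb E_r\{I(U>t)\psi(V)\}$ is strictly increasing in $r\in(-1,1)$.*

*Proof.* For $r<s$, let

$$\delta(v)=\mathbb P_s(U>t\mid V=v)-\mathbb P_r(U>t\mid V=v)=\Phi\!\left(\frac{sv-t}{\sqrt{1-s^2}}\right)-\Phi\!\left(\frac{rv-t}{\sqrt{1-r^2}}\right).$$

The two arguments are affine in $v$, and the first has the larger slope. Hence $\delta(v)$ has the sign of $v-v_0$ for some $v_0$. Also $\mathbb E\,\delta(V)=0$, since the distribution of $U$ does not depend on the correlation. The increase from $r$ to $s$ is therefore

$$\mathbb E\{\delta(V)\psi(V)\}=\mathbb E[\delta(V)\{\psi(V)-\psi(v_0)\}].$$

The last integrand is nonnegative. It is positive on a half-line, because $\psi$ is monotone and nonconstant. ∎

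*Proof of Proposition 1.* Let $T(r,s)$ be the expectation in (1) when $(U,V)$ has correlation $r$ and the independent vector $(U',V')$ has correlation $s$. Then $F(r)=T(r,r)$. Exchanging the two vectors shows that $T(r,s)=T(s,r)$.

Condition on $(U',V')=(u',v')$. The function $\psi(v)=\operatorname{sign}\{g_k(v)-g_k(v')\}$ satisfies the conditions of Lemma 1, and

$$\operatorname{sign}\{g_j(u)-g_j(u')\}=I\{g_j(u)>g_j(u')\}+I\{g_j(u)\ge g_j(u')\}-1.$$

As a function of $u$, each indicator is either constant or equal to $I(u>t)$ for some finite $t$, except possibly at $u=t$. At least one is of the second kind, since $g_j$ is nonconstant.

Multiply by $\psi(V)$ and take expectations. The constant terms contribute multiples of $\mathbb E\,\psi(V)$, which does not depend on $r$. The other terms are strictly increasing in $r$ by Lemma 1. This holds for every $(u',v')$, so averaging shows that $T$ is strictly increasing in its first argument. Thus, for $r<s$,

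$$F(r)=T(r,r)<T(s,r)=T(r,s)<T(s,s)=F(s).\qquad∎$$
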